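# Widening the Gaps Between Data Points: A Comparison Theorem for Smoothing Splines

Claude

*Autonomous unpublished manuscript*

**Summary.** The influence matrix of a polynomial smoothing spline of degree $2m-1$ is studied as a function of the gaps between the data points, with the weights and the smoothing parameter held fixed. It is shown that widening a gap lowers none of its eigenvalues and, if $m\ge2$, strictly raises every eigenvalue other than 1. This gives a best possible perturbation bound for the spectrum, and explicit bounds for the trace on any design. For a penalty $\int(P(D)f)^2$ with real constant coefficients, the trace is monotone in the gaps for all designs, weights and smoothing parameters exactly when the zeros of $P$ are real. All the eigenvalues are monotone exactly when, in addition, $P(0)=0$.

*Subject Classifications:* AMS(MOS): 65D07, 65D10, 65F15, 34L15.

## 1. Introduction

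The trace of the influence matrix counts the degrees of freedom used by the smoothing spline of Schoenberg [10] and Reinsch [9], and it enters both of the criteria of Craven and Wahba [2] for choosing the amount of smoothing. Utreras [13] approximated it for equally spaced data. Hutchinson and de Hoog [4] calculated it exactly, in linear time, for any spacing, and observed that their equations lose accuracy when the spacing is very uneven. It is natural to ask how the trace itself depends on the spacing. If two neighbouring points are moved apart, each carrying with it the points on its own side, must the degrees of freedom increase?

For the linear spline they cannot decrease, because the penalty matrix decreases as a quadratic form. This argument already fails for the cubic spline. Its penalty matrices for two designs have different null spaces, and so cannot be compared, unless the designs are affinely related. Individual diagonal elements of the influence matrix can in fact move in either direction.

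Demmler and Reinsch [3] established the oscillation properties of the eigenvectors for a fixed design. The eigenvalues are known exactly for periodic splines with equal spacing [11]. For unequal spacing, the estimates known to us are asymptotic or involve unspecified constants, and they require a regular design; see Utreras [14] and Speckman [12]. Comparison theorems for the related beam equations, such as [5], vary the masses, which correspond to the weights, and leave their positions fixed. We have found no comparison theorem for the positions when the degree exceeds one.

Here we prove such a theorem for every odd degree, every design and all weights, and for each eigenvalue separately. In the statistical language of [1], the spectrum is monotone in the spread of the design. It follows that the trace is well conditioned as a function of the gaps, however uneven they are. It also follows that eigenvalue estimates for equal spacing transfer to other designs with the best possible factors. The proof rests on a minimum principle for $m$ quadratic expressions in the derivatives of an eigenfunction. We then determine which other constant coefficient penalties behave in the same way.

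## 2. Mathematical Preliminaries

Let $n>m\ge1$, let $x_1<\dots<x_n$ have gaps $h_j=x_{j+1}-x_j$, and let $W=\operatorname{diag}(w_1,\dots,w_n)$ with $w_i>0$. Let $L=P(D)$, where $D=d/dt$ and $P$ is a real monic polynomial of degree $m$. Write $L^*=P(-D)$, and let $N$ be the null space of $L$. For $p>0$, a smoothing spline minimizes

$$p\sum_{i=1}^n\left[\frac{y_i-f(x_i)}{w_i}\right]^2+\int_{-\infty}^{\infty}(Lf)^2\,dt. \tag{2.1}$$

The polynomial spline is the case $L=D^m$. Define the symmetric *penalty matrix* $\Omega$ by

$$y^T\Omega y=\min\left\{\int(Lf)^2\,dt:\ f(x_i)=y_i,\ i=1,\dots,n\right\}. \tag{2.2}$$

It depends on the points only through the gaps, and its null space consists of the vectors of values of functions in $N$. The *influence matrix*, which takes $y$ to the fitted values, is $A_p=(I+p^{-1}W^2\Omega)^{-1}$. If $\mu_1\le\dots\le\mu_n$ are the eigenvalues of $W\Omega W$, then those of $A_p$ are $p/(p+\mu_k)$, so that

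$$Tr(A_p)=\sum_{k=1}^n\frac{p}{p+\mu_k}. \tag{2.3}$$

For the rest of this section suppose that the zeros of $P$ are real. A nonzero element of $N$ then has at most $m-1$ zeros, and $\Omega$ has rank $n-m$. The minimizer in (2.2) is the *natural spline* with values $y$ (see [7]). It has $2m-2$ continuous derivatives, satisfies $Lf=0$ outside $[x_1,x_n]$, and obeys

$$L^*Lf=\sum_{i=1}^n c_i\delta_{x_i},\qquad c=\Omega y. \tag{2.4}$$

Its coefficients solve a nonsingular linear system whose entries are analytic in the ordered points. Hence $\Omega$ is real analytic in the gaps.

Let $S$ count the sign changes of a vector or a function, zeros being ignored. Each factor $\kappa\pm D$ of $L$ or $L^*$ is, up to sign, a differentiation preceded and followed by multiplication by positive exponentials. By Rolle's theorem it removes at most one sign change, and it adds at least one when applied to a nonzero function of compact support. Thus a natural spline with values $y$ satisfies

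$$S(Lf)\ge S(y)-m, \tag{2.5}$$

while, for any $F\not\equiv0$ of compact support,

$$L^*F=\sum c_i\delta_{x_i}\quad\text{implies}\quad S(c)\ge S(F)+m. \tag{2.6}$$

We also need the derivative of $\Omega$. Let $m\ge2$, and let $f$ be the natural spline with values $y$. For nearby points $\tilde x$, put $\tilde y_i=f(\tilde x_i)$. By (2.2), $\tilde y^T\Omega(\tilde x)\tilde y\le\int(Lf)^2$, with equality at $\tilde x=x$. The left side is differentiable in $\tilde x$, so its gradient vanishes at $x$. This gives $y^T(\partial\Omega/\partial x_i)y=-2c_if'(x_i)$. Widening the $j$th gap translates $x_{j+1},\dots,x_n$, and therefore

$$y^T\frac{\partial\Omega}{\partial h_j}y=-2\sum_{i>j}c_if'(x_i). \tag{2.7}$$

## 3. The Main Result

The proof for $D^m$ applies equally to a larger class of operators, which will be needed in Sect. 4.

**Theorem 3.1.** *Let $L=(D+\kappa_1)\cdots(D+\kappa_{m-1})D$ with the $\kappa_j$ real, and fix any positive weights. Then each $\mu_k$ is a nonincreasing function of each gap. If $L=D^m$ and $m\ge2$, then $\mu_{m+1},\dots,\mu_n$ are strictly decreasing functions of each gap.*

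For $m=1$ we have $y^T\Omega y=\sum(y_{j+1}-y_j)^2/h_j$, and the result follows from the minimax principle. Assume therefore that $m\ge2$. Put $\kappa_m=0$ and, for a function $f$, define

$$\begin{aligned}u_1&=f', & u_{j+1}&=(D+\kappa_j)u_j &&(j=1,\dots,m-1),\\ v_m&=u_m, & v_{j-1}&=(\kappa_j-D)v_j &&(j=m,\dots,1).\end{aligned}$$

Thus $u_m=Lf$ and $v_0=L^*Lf$. Set

$$E_j=u_m^2+2\sum_{k=j}^{m-1}u_kv_k\qquad(j=1,\dots,m). \tag{3.1}$$

The function $E_1$ is the classical first integral of $L^*Lf=0$. For the cubic spline it is $(f'')^2-2f'f'''$. Since $(u_m^2)'=-2u_mv_{m-1}$ and $(u_kv_k)'=u_{k+1}v_k-u_kv_{k-1}$ for $k<m$, we have

$$E_m\ge0,\qquad E_j-E_{j+1}=2u_jv_j\quad(j<m),\qquad E_j'=-2u_jv_{j-1}\quad(j\le m). \tag{3.2}$$

The idea is to minimize $E_j(t)$ over the index $j$ and the point $t$ together.

**Lemma 3.2.** *Let $\rho$ be positive and real analytic on the line, and let $L^*Lf=\rho f$. If the minimum of $E_j(t)$ over $1\le j\le m$ and $a\le t\le b$ is negative, then it is attained only at $t=a$ or $t=b$.*

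*Proof.* Suppose that the minimum $e<0$ is attained at an interior point $t_0$. Call $j$ *active* if $E_j(t_0)=e$. Then $m$ is not active, and $E_j'(t_0)=0$ for each active $j$. All the functions involved are analytic. No $v_j$ vanishes identically, since otherwise $\rho f=v_0\equiv0$ and $e=0$.

We first show that $u_j(t_0)\ne0$ for every active $j$. If not, take the largest active $j$ with $u_j(t_0)=0$. By (3.2), $j+1$ is also active, so $\alpha=u_{j+1}(t_0)\ne0$. From $E_{j+1}'(t_0)=0$ we obtain $v_j(t_0)=0$. With $\xi=t-t_0$, write $v_j=\beta\xi^d+\cdots$, where $\beta\ne0$ and $d\ge1$. The definitions give $u_j=\alpha\xi+\cdots$ and $v_{j-1}=-d\beta\xi^{d-1}+\cdots$. Hence

$$E_j'=2d\alpha\beta\,\xi^d+\cdots,\qquad E_{j+1}'=-2\alpha\beta\,\xi^d+\cdots.$$

One of these is negative for small $\xi>0$, contradicting the minimality of $e$.

Now take the smallest active $j$. Since $u_j(t_0)\ne0$ and $E_j'(t_0)=0$, we have $v_{j-1}(t_0)=0$. If $j>1$, then (3.2) makes $j-1$ active, which is impossible. So $j=1$, which means that $f(t_0)=0$ and $f'(t_0)\ne0$. But $E_1'=-2\rho ff'$, so $E_1''(t_0)=-2\rho(t_0)f'(t_0)^2<0$. This again contradicts minimality. ∎

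**Lemma 3.3.** *Let $f$ be a natural spline with $c_i=r_if(x_i)$, where every $r_i\ge0$. Then $E_1\ge0$ on each interval $(x_j,x_{j+1})$.*

*Proof.* Fix $a<x_1$ and $b>x_n$. Let $q\in N$ agree with $f$ to the left of $x_1$. Let $g$ be the solution of $L^*Lg=\delta_0$ which vanishes for $t<0$. It has $2m-2$ continuous derivatives, and $g^{(2m-1)}$ is locally bounded and continuous except at 0. By (2.4),

$$f(t)=q(t)+\sum_i r_if(x_i)\,g(t-x_i). \tag{3.3}$$

Put $\rho_\varepsilon(t)=\varepsilon+\sum r_i\varphi_\varepsilon(t-x_i)$, where $\varphi_\varepsilon$ is the normal density with mean 0 and standard deviation $\varepsilon$. Let $f_\varepsilon$ solve $L^*Lf_\varepsilon=\rho_\varepsilon f_\varepsilon$ with the same initial values at $a$ as $q$. Then

$$f_\varepsilon(t)=q(t)+\int_a^t g(t-s)\rho_\varepsilon(s)f_\varepsilon(s)\,ds. \tag{3.4}$$

If $f_\varepsilon$ is replaced by $f$ under the integral, the right side of (3.4) tends to (3.3), uniformly on $[a,b]$, as $\varepsilon\to0$. Hence

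$$|f_\varepsilon(t)-f(t)|\le o(1)+C\int_a^t\rho_\varepsilon|f_\varepsilon-f|\,ds.$$

Since $\int_a^b\rho_\varepsilon$ is bounded, Gronwall's inequality shows that $f_\varepsilon\to f$ uniformly. Differentiating (3.4) now shows that $f_\varepsilon^{(k)}(t)\to f^{(k)}(t)$ for $k\le2m-1$, at every $t\in[a,b]$ other than the data points. At such $t$, each $E_j$ for $f_\varepsilon$ therefore tends to the corresponding $E_j$ for $f$.

Near $a$ and $b$ we have $Lf=0$, so all the $E_j$ for $f$ vanish there. Applying Lemma 3.2 to $f_\varepsilon$ and letting $\varepsilon\to0$ gives the result. ∎

*Proof of Theorem 3.1.* For a natural spline, (2.4) and (3.2) show that $E_1$ is constant between data points, jumps by $-2c_if'(x_i)$ at $x_i$, and vanishes beyond $x_n$. Thus (2.7) may be written

$$y^T\frac{\partial\Omega}{\partial h_j}y=-E_1(t)\qquad(x_j<t<x_{j+1}). \tag{3.5}$$

By Rellich's theorem [6, Chap. II, §6], the eigenvalues and orthonormal eigenvectors of the symmetric analytic family $W\Omega W$ can be chosen analytic in $h_j$. Let $(\mu,z)$ be one such branch, and let $f$ be the natural spline with values $y=Wz$. Then $c_i=\mu w_i^{-2}f(x_i)$ and

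$$\frac{d\mu}{dh_j}=y^T\frac{\partial\Omega}{\partial h_j}y.$$

This is nonpositive by (3.5) and Lemma 3.3. Every branch is therefore nonincreasing, and so are the ordered eigenvalues.

Now let $L=D^m$ and $\mu>0$, and suppose that $E_1=0$ on $(x_j,x_{j+1})$. Adding to $f$ a sufficiently small polynomial $q$ of degree less than $m$ leaves $c$ unchanged and preserves the hypothesis of Lemma 3.3. It changes $E_1(t)$ by

$$2\sum_{k=1}^{m-1}q^{(k)}(t)v_k(t),$$

which must therefore be nonnegative for every such $q$. Hence $v_1,\dots,v_{m-1}$ vanish on the interval, and by (3.1) so does $f^{(m)}$.

Write $f^{(m)}=F_-+F_+$, with supports to the left and to the right of the interval. These are not both zero, since $\mu>0$. Note that $S(y)=S(c)$. If neither is zero, then (2.6), applied to each, and (2.5) give

$$S(c)\ge S(F_-)+S(F_+)+2m\ge S(f^{(m)})-1+2m\ge S(c)+m-1.$$

This is impossible for $m\ge2$. If $F_+\equiv0$, then $c_n=0$, and so $f(x_n)=0$. This extra zero gives $S(f')\ge S(y)$, whence $S(f^{(m)})\ge S(c)-m+1$, contrary to (2.6). The case $F_-\equiv0$ is symmetric. Thus $d\mu/dh_j<0$ on each of the $n-m$ positive branches. ∎

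*Remarks.* By (2.3), $Tr(A_p)$ is nondecreasing in each gap. The same is true of $Tr(A_p^2)$ and of the sum of any increasing function of the eigenvalues of $A_p$.

The exact minimax risk is also monotone. As $f$ ranges over $\int(Lf)^2\le C$, the vector $(f(x_i)/w_i)$ fills a rotated copy of the set $\sum\mu_kz_k^2\le C$, and these sets grow with the gaps. Suppose that the errors are independent and normal, with standard deviations a fixed multiple of the $w_i$. Then widening a gap cannot lower the minimax weighted mean square error at the data points.

For the rest of this section $L=D^m$. Multiplying every gap by $\alpha$ then multiplies $\Omega$ by $\alpha^{1-2m}$, so Theorem 3.1 has the following immediate consequence.

**Corollary 3.4.** *Let two designs have the same weights and have gaps satisfying $\alpha h_j\le\tilde h_j\le\beta h_j$ for all $j$, where $\alpha>0$. Then*

$$\beta^{1-2m}\mu_k\le\tilde\mu_k\le\alpha^{1-2m}\mu_k\qquad(k=1,\dots,n), \tag{3.6}$$

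$$Tr(A_{p\alpha^{2m-1}})\le Tr(\tilde A_p)\le Tr(A_{p\beta^{2m-1}}). \tag{3.7}$$

Each bound is attained by a uniform dilation. Relative errors of at most $\delta$ in the gaps thus produce relative errors of at most $(2m-1)\delta+O(\delta^2)$ in every positive $\mu_k$, in $Tr(A_p)$ and in $Tr(I-A_p)$. This holds uniformly in $n$, $p$, the weights and the spacing. The loss of accuracy noted in [4] for very uneven spacing is therefore not caused by any sensitivity of the trace to the gaps.

To obtain explicit bounds, put $\lambda(0)=0$ and

$$\lambda(\theta)=\Big[\sum_{l=-\infty}^{\infty}(\theta+2\pi l)^{-2m}\Big]^{-1}\quad(0<\theta\le\pi),\qquad \tau(z)=\frac1\pi\int_0^\pi\frac{z\,d\theta}{z+\lambda(\theta)}.$$

The sum is convex on $(0,2\pi)$ and symmetric about $\pi$, so $\lambda$ is increasing. For the cubic spline, $\lambda(\theta)=12(1-\cos\theta)^2/(2+\cos\theta)$.

**Corollary 3.5.** *Suppose that $0<h_-\le h_j\le h_+$ and $0<w_-\le w_i\le w_+$ for all $i,j$. Then, for $m<k\le n$,*

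$$\frac{w_-^2}{h_+^{2m-1}}\,\lambda\!\left(\frac{(k-m)\pi}{n}\right)\le\mu_k\le\frac{w_+^2}{h_-^{2m-1}}\,\lambda\!\left(\frac{(k-1)\pi}{n}\right), \tag{3.8}$$

*and, for every $p>0$,*

$$n\,\tau\!\left(\frac{p\,h_-^{2m-1}}{w_+^2}\right)\le Tr(A_p)\le m+n\,\tau\!\left(\frac{p\,h_+^{2m-1}}{w_-^2}\right). \tag{3.9}$$

*Proof.* By (3.6) and the minimax principle, it is enough to prove (3.8) for $w_i=1$ and $x_i=i-\frac12$. This case is a standard comparison with periodic splines.

Extend $y$ evenly or oddly about 0, and then with period $2n$. Let $y^T\Omega_ey$ and $y^T\Omega_oy$ be the integrals over $[0,n]$ of the squared $m$th derivatives of the two periodic spline interpolants. Fourier series show that the $k$th eigenvalues of $\Omega_e$ and $\Omega_o$ are $\lambda((k-1)\pi/n)$ and $\lambda(k\pi/n)$ respectively. By (2.2), $\Omega\le\Omega_e$, which gives the upper bound.

Next require the derivatives of the natural spline of orders $m-2,m-4,\dots$, down to 1 or 0, to vanish at 0 and at $n$. For odd $m$ these are $m-1$ linear conditions on $y$. They make the even periodic extension of the spline an admissible interpolant, so that $y^T\Omega_ey\le y^T\Omega y$. For even $m$ they are $m$ conditions, and in the same way $y^T\Omega_oy\le y^T\Omega y$. In both cases the minimax principle gives $\mu_k\ge\lambda((k-m)\pi/n)$.

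Finally, substitute (3.8) and $\mu_1=\dots=\mu_m=0$ in (2.3). The two resulting sums are a left and a truncated right Riemann sum of a decreasing function, and (3.9) follows. ∎

The lower bound in (3.8) involves only the largest gap, and the upper bound only the smallest. No restriction on their ratio is needed.

## 4. Other Penalties

We now allow $P$ to be arbitrary. Call a quantity *monotone* if it is nondecreasing in every gap, for all $n>m$, all positive weights and all $p>0$.

**Theorem 4.1.** *Let $P$ be a real monic polynomial of degree $m\ge1$.*

(i) *$Tr(A_p)$ is monotone if and only if all the zeros of $P$ are real.*

(ii) *All the ordered eigenvalues of $A_p$ are monotone if and only if all the zeros of $P$ are real and $P(0)=0$.*

When $P(0)\neq0$ the trace cannot be treated one eigenvalue at a time. We use instead the diagonal of $\Omega$, together with a theorem on random subsets. Write $Q_T$ for the principal submatrix of $Q$ indexed by $T$. For symmetric $Q$ with $0\le Q\le I$, there is a random subset $T$ of $\{1,\dots,n\}$ with $\Pr(U\subseteq T)=\det Q_U$ for every $U$. If $Q=M(I+M)^{-1}$, its law is

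$$\Pr(T)=\det M_T/\det(I+M). \tag{4.1}$$

Lyons [8, Theorem 8.1] proved that if two such matrices $Q\le Q'$ commute, then any function of $T$ which increases under inclusion has expectation no larger under $Q$ than under $Q'$.

**Lemma 4.2.** *If the zeros of $P$ are real, then each diagonal element of $\Omega$ is a nonincreasing function of each gap.*

*Proof.* For $L=D+\kappa$, direct minimization gives

$$\Omega_{ii}=\Big[\int_0^{h_{i-1}}e^{-2\kappa t}dt\Big]^{-1}+\Big[\int_0^{h_i}e^{2\kappa t}dt\Big]^{-1},$$

with one term omitted at each end of the design. The result is then clear, so let $m\ge2$.

If $y$ strictly alternates in sign, then (2.5) and (2.6) show that $c=\Omega y$ does too. The signs agree with those of $y$, since $c^Ty>0$. Letting $y$ tend to the $i$th unit vector gives the familiar sign pattern

$$(-1)^{i+l}\Omega_{il}\ge0, \tag{4.2}$$

valid for every design.

Let $f$ be the natural spline whose values form the $i$th unit vector, and let $l>i$. Insert a point $\xi\in(x_{l-1},x_l)$, which becomes the $l$th point of a design with penalty matrix $\tilde\Omega$. The value $f(\xi)$ minimizes the new quadratic form over the new coordinate, so $f(\xi)=-\tilde\Omega_{li}/\tilde\Omega_{ll}$. By (4.2), $(-1)^{i+l}f(\xi)\le0$. As $f(x_l)=0$, it follows that $(-1)^{i+l}f'(x_l)\ge0$.

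Since $c_l=\Omega_{li}$, we obtain $c_lf'(x_l)\ge0$ for all $l>i$. Now (2.7) gives $\partial\Omega_{ii}/\partial h_j\le0$ for $j\ge i$. The case $j<i$ follows by reflection, which replaces $L$ by $L^*$. ∎

*Proof of Theorem 4.1.* Suppose first that the zeros are real, and fix $j$. The matrix $\Omega_T$ is nonsingular exactly when $|T|\le n-m$. For such $T$ put

$$\gamma(T)=\frac{\partial}{\partial h_j}\log\det\Omega_T.$$

If $|T|<n-m$ and $i\notin T$, then $\det\Omega_{T\cup\{i\}}/\det\Omega_T$ is the minimum of $y^T\Omega y$ subject to $y_i=1$ and $y_l=0$ for $l\notin T\cup\{i\}$. By (2.2), this is a diagonal element of the penalty matrix for the points with indices outside $T$. Increasing $h_j$ either widens one gap of that smaller design or leaves its gaps unchanged. By Lemma 4.2, $\gamma$ is therefore nonincreasing under inclusion. It remains so if we give it its minimum value on all larger sets.

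Take $M=p^{-1}W\Omega W$, and denote expectation under (4.1) by $\langle\cdot\rangle_p$. From $\det(I+M)=\sum_T\det M_T$ and (2.3),

$$\frac{\partial}{\partial h_j}\log\det(I+M)=\langle\gamma\rangle_p,\qquad Tr(A_p)=n+p\frac{\partial}{\partial p}\log\det(I+M).$$

Hence

$$\frac{\partial}{\partial h_j}Tr(A_p)=p\frac{\partial}{\partial p}\langle\gamma\rangle_p.$$

The matrices $M(I+M)^{-1}$ commute and decrease as $p$ increases. Lyons' theorem, applied to $-\gamma$, shows that the right side is nonnegative. This proves sufficiency in (i). Sufficiency in (ii) is Theorem 3.1.

Next suppose that $P$ has zeros $\alpha\pm i\beta$ with $\beta>0$. As $p\to0$, $Tr(A_p)$ tends to the dimension of the space of values of $N$ at the data points. For equally spaced points with a sufficiently small gap this dimension is $m$. When the gap is widened to $\pi/\beta$ it is at most $m-1$, because $e^{\alpha t}\sin\beta(t-x_1)$ belongs to $N$ and vanishes at every point. So the trace is not monotone, and hence neither are all the eigenvalues.

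Finally, suppose that the zeros are real and nonzero, and take $W=I$. Put

$$R(t)=\frac1{2\pi}\int_{-\infty}^{\infty}\frac{e^{i\omega t}}{|P(i\omega)|^2}\,d\omega,\qquad K=\big(R(x_i-x_l)\big)_{i,l=1}^n.$$

The function $R$ is continuous, tends to 0 at infinity, and has $R(0)>0$. It is the reproducing kernel of the Sobolev space $H^m(\mathbb R)$ with squared norm $\int(Lf)^2$. Hence $y^TK^{-1}y$ is the minimum in (2.2) restricted to that space, and $\Omega\le K^{-1}$. The two forms agree whenever the natural spline vanishes outside $[x_1,x_n]$, which imposes at most $2m$ linear conditions on $y$. By the minimax principle,

$$\mu_1(K^{-1})\le\mu_{2m+1}\le\mu_{2m+1}(K^{-1}), \tag{4.3}$$

where eigenvalues are taken in increasing order.

Arrange $n=4m+2$ points in $2m+1$ pairs, with gap $\delta$ within pairs and gap $\Delta$ between them. As $\delta\to0$ and $\Delta\to\infty$, the largest $2m+1$ eigenvalues of $K$ tend to $2R(0)$, so $\limsup\mu_{2m+1}\le1/(2R(0))$. If instead $\delta=\Delta\to\infty$, then $K\to R(0)I$, and $\mu_{2m+1}\to1/R(0)$. For large $\Delta$, widening the gaps within the pairs thus increases $\mu_{2m+1}$, and so lowers an eigenvalue of $A_p$. ∎

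## 5. Numerical Results

Suppose that, for a polynomial spline, each gap is known only to lie in an interval $[h_j^-,h_j^+]$ with $h_j^->0$. The exact range of the trace over all such designs may be found as follows:

(i) Calculate $Tr(A_p)$ for the gaps $h_j^-$ by the method of [4].

(ii) Repeat the calculation for the gaps $h_j^+$.

By Theorem 3.1 these two values are the minimum and the maximum. Each requires order $m^2n$ operations, once the band matrices of [4] have been formed.

A small example shows that the theorem does not extend to the diagonal elements of $A_p$. Take the cubic spline with unit weights and four points with gaps $1,h,1$. With $r=1+2/h$, the eigenvectors for the positive eigenvalues of $\Omega$ are $(1,-1,-1,1)^T$ and $(1,-r,r,-1)^T$, and

$$\mu_3=\frac{12}{2+3h},\qquad\mu_4=\frac{6(1+r^2)}{2+h},$$

$$(A_p)_{11}=1-\frac{\mu_3}{4(p+\mu_3)}-\frac{\mu_4}{2(1+r^2)(p+\mu_4)}.$$

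Table 1 gives the values of these formulae for $p=1$. Both eigenvalues fall and the trace rises as the middle gap is widened, while the first diagonal element falls and then rises.

**Table 1.** Cubic smoothing spline with gaps $1,h,1$, unit weights and $p=1$

| $h$ | $\mu_3$ | $\mu_4$ | $Tr(A_p)$ | $(A_p)_{11}$ |
|---|---|---|---|---|
| 0.5 | 3.4286 | 62.4000 | 2.2416 | 0.7875 |
| 1 | 2.4000 | 20.0000 | 2.3417 | 0.7759 |
| 2 | 1.5000 | 7.5000 | 2.5176 | 0.7618 |
| 4 | 0.8571 | 3.2500 | 2.7738 | 0.7670 |
| 8 | 0.4615 | 1.5375 | 3.0783 | 0.8028 |
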